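# Worst-Case Errors of Marginal Reinsertion for Multi-Marginal Optimal Transport and Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-marginal transport plan for $N$ discrete measures can be refined by repeatedly removing $k$ marginals and reinserting them optimally. We study how far from optimal this iteration can stop for squared Euclidean costs. For equal weights and $1\le k\le N-2$, we determine the worst ratio over all dimensions up to an additive error below $4$. It equals $(1+O(1/N))\,(2N/(k+1)-1)^2$, and for $k=1$ it is $(N+1)^2-O(1)$. For three marginals it is exactly $4+2\sqrt3$, already in the plane. For arbitrary weights $\lambda$ and $k=1$, it is within constant factors of $1/\sum_i\lambda_i^3$. If the weights are equal and the iteration starts from von Lindheim's reference or greedy algorithm, run in a given order, the worst ratio is $\Theta(\min\{N,N^2/k^2\})$. Here we also lower the known guarantee for the greedy algorithm from $O(N^2)$ to the optimal order $O(N)$. All bounds hold for the associated Wasserstein barycenters as well.

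## 1 Introduction

Multi-marginal optimal transport (MOT) with squared Euclidean costs [9] asks for a coupling of $N$ probability measures whose tuples have the least expected variance. The means of the tuples of an optimal coupling form a Wasserstein barycenter [1, 4]. Since the problem is NP-hard [2], it is natural to assemble approximate solutions from two-marginal transport plans.

Von Lindheim [13] analyzed two such methods, which are counterparts of the hub and recursive heuristics for multi-index assignment [7]. For equal weights, his *reference algorithm* has approximation ratio at most $N$, and at most $2$ in expectation for a random reference. For his *greedy algorithm* he proved a linear lower bound and the upper bound $(2N^2-5)/3$. Further constant-factor methods are given in [12, 14].

The discussion in [13] proposes to improve the output by removing one marginal, adding it back optimally, and repeating. For assignment problems this is the local search LS1 of Bandelt, Maas and Spieksma [8], called 1DV in [11] and block coordinate ascent in [10]. Variants that move a whole group of marginals rigidly appear in [8, 11]. These methods perform well in experiments, but we know of no worst-case bound on their local optima for squared Euclidean costs. For the common fixed-point iteration for barycenters [3], no such bound exists: the costs of the two fixed points in [6, Example 2.2] have an unbounded ratio.

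In this paper, we show how much reinsertion can guarantee, and we allow $k$ marginals to be reinserted jointly. Let $G_N(k)$ be the largest ratio between the cost of a locally optimal plan and the optimal cost, for equal weights and over all dimensions. For $1\le k\le N-2$ we locate $G_N(k)$ in an explicit interval of length less than $4$. In particular,
$$
\Big(\frac{2N}{k+1}-1\Big)^2\le G_N(k)\le\Big(\frac{N+1}{N-1}\Big)^2\Big(\frac{2N}{k+1}-1\Big)^2 .
$$
So the error of local optima is bounded independently of the dimension and the support sizes. However, local optimality alone matches the factor $2$ of a random reference only if $k+1>0.82N$. Our examples also resist all rigid group moves.

Starting from either algorithm of [13] in a given order, the worst ratio remains at least $N/5$ as long as $k+1\le\sqrt N$. We also close the gap for the greedy algorithm, left open in [13], up to a constant factor.

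The upper bound on $G_N(k)$ averages test moves built from an optimal solution, as is usual for locality gaps [5]. Most of our lower bounds place the support points on the edges of a box. The device of wrapping a periodic example around a large circle is taken from [13].

Section 2 defines the iteration and introduces the box. Section 3 contains the error bounds, and Section 4 lists what remains open. The longer proofs are in the appendix.

## 2 Stable Plans and Barycenters

Let $\mu^1,\dots,\mu^N$ be finitely supported probability measures on $\mathbb R^d$, and let $\Pi$ be the set of plans with these marginals. Let $\lambda\in(0,1)^N$ with $\sum_i\lambda_i=1$, and put $\lambda_{\max}=\max_i\lambda_i$. The MOT and barycenter objectives are
$$
\Phi(\pi)=\int c\,d\pi,\qquad c(x)=\sum_{i<j}\lambda_i\lambda_j|x_i-x_j|^2,\qquad \Psi(\nu)=\sum_i\lambda_i\mathcal W_2^2(\nu,\mu^i).
$$
Their minimizers $\hat\pi$ and $\hat\nu$ satisfy
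$$
\Psi(\hat\nu)=\Phi(\hat\pi)\ge\sum_{i<j}\lambda_i\lambda_j\mathcal W_2^2(\mu^i,\mu^j),\tag{2.1}
$$
see [13, Section 2]. With $M_\lambda(x)=\sum_i\lambda_ix_i$, we have for every $y\in\mathbb R^d$ that
$$
\sum_i\lambda_i|x_i-y|^2=|M_\lambda(x)-y|^2+c(x).\tag{2.2}
$$

For random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. Given a plan $\tilde\pi$, we write $Y=(Y_1,\dots,Y_N)$ for a random tuple with law $\tilde\pi$, and set
$$
m=M_\lambda(Y),\qquad m_{-i}=\frac{m-\lambda_iY_i}{1-\lambda_i},\qquad \tilde\nu=(M_\lambda)_\#\tilde\pi .
$$

**Definition 2.1.** For $S\subset\{1,\dots,N\}$, let $\Pi_S(\tilde\pi)$ be the set of plans in $\Pi$ whose joint marginal outside $S$ equals that of $\tilde\pi$. We call $\tilde\pi$ *$k$-stable* if it minimizes $\Phi$ on $\Pi_S(\tilde\pi)$ for all $|S|\le k$. It is *strictly $k$-stable* if it is always the only minimizer.

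These are the plans at which the following iteration stops.

> **Algorithm 1 (Reinsertion).** Input: $\tilde\pi\in\Pi$ and $k$. While some $S$ with $|S|\le k$ satisfies $\min_{\Pi_S(\tilde\pi)}\Phi<\Phi(\tilde\pi)$, replace $\tilde\pi$ by a minimizer.

Let $G(\lambda,k)$ be the supremum of $\Phi(\tilde\pi)/\Phi(\hat\pi)$ over all $d$, all measures with $\Phi(\hat\pi)>0$, and all $k$-stable $\tilde\pi$. For $\lambda\equiv1/N$ we write $G_N(k)$. Clearly $G(\lambda,N-1)=1$.

By (2.2), $c(Y)$ equals $\lambda_i(1-\lambda_i)|Y_i-m_{-i}|^2$ plus terms not involving $Y_i$. Hence $\tilde\pi$ is $1$-stable if and only if each $(m_{-i},Y_i)$ is an optimal two-marginal coupling, and $k=1$ is the proposal of [13].

The next lemma shows that bounds for stable plans carry over to their barycenters.

**Lemma 2.2.** *If $\tilde\pi$ is $1$-stable, then $\mathcal W_2(\tilde\nu,\mu^i)=\|Y_i-m\|$ for all $i$. In particular, $\Psi(\tilde\nu)=\Phi(\tilde\pi)$.*

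*Proof.* Let $b=\|Y_i-m_{-i}\|$, which is the Wasserstein distance from the law of $m_{-i}$ to $\mu^i$. We have $\|m-m_{-i}\|=\lambda_ib$ and $\|Y_i-m\|=(1-\lambda_i)b$. The triangle inequality gives $\mathcal W_2(\tilde\nu,\mu^i)\ge b-\lambda_ib=\|Y_i-m\|$. The reverse inequality is clear, and (2.2) gives the last claim. ∎

In our examples, stability can be checked one tuple at a time.

**Lemma 2.3.** *Suppose that $c(z)>c(y)$ whenever $y\in\operatorname{supp}\tilde\pi$ and $z\in\prod_i\operatorname{supp}\mu^i$ differ in at least one and at most $k$ entries. Then $\tilde\pi$ is strictly $k$-stable.*

*Proof.* Let $|S|\le k$ and $\pi\in\Pi_S(\tilde\pi)$. Two different tuples of $\tilde\pi$ cannot agree outside $S$, since each would be cheaper than the other. So every $z\in\operatorname{supp}\pi$ agrees outside $S$ with exactly one $T(z)\in\operatorname{supp}\tilde\pi$, and $T_\#\pi=\tilde\pi$. Therefore
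$$
\Phi(\pi)-\Phi(\tilde\pi)=\int\big(c(z)-c(T(z))\big)\,d\pi(z),
$$
which is positive unless $\pi=\tilde\pi$. ∎

We end this section with our basic construction.

**Example 2.4 (Box).** Let $a_1,\dots,a_N>0$ and $L_j=1+a_j$. Call a vertex of the box $\prod_j[0,L_j]$ *even* or *odd* according to its number of nonzero coordinates. On each edge in direction $i$, mark the point at distance $1$ from the even endpoint, and hence $a_i$ from the odd one. Let $\mu^i$ be uniform on these $2^{N-1}$ points.

The $N$ marked points around a vertex form a tuple. The uniform measures on the tuples at even vertices and at odd vertices are plans $\tilde\pi$ and $\pi^\circ$, respectively. Their costs are
$$
\Phi(\tilde\pi)=\sum_i\lambda_i(1-\lambda_i),\qquad\Phi(\pi^\circ)=\sum_i\lambda_i(1-\lambda_i)a_i^2.\tag{2.3}
$$
Reflections in an even number of midplanes preserve all measures and act transitively on the even vertices. Thus it suffices to check stability for the tuple $(e_1,\dots,e_N)$ at the origin.

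**Lemma 2.5.** *In Example 2.4, fix $i$ and let $w_j\ge0$ satisfy $w_j+w_j^2/2\le a_j$ for all $j\ne i$. Then $e_i$ is the unique point of $\operatorname{supp}\mu^i$ closest to $\sum_{j\ne i}w_je_j$.*

*Proof.* Any other point has the form $ve_i+\sum_{j\in J}L_je_j$ with $v\in\{1,a_i\}$, $i\notin J$ and $J\neq\emptyset$. Its squared distance exceeds that of $e_i$ by
$$
v^2-1+\sum_{j\in J}\big((L_j-w_j)^2-w_j^2\big).
$$
Each summand is at least $(1+w_j^2/2)^2-w_j^2\ge1$. ∎

## 3 Error Bounds for Reinsertion

### 3.1 Equal Weights

Let $\lambda\equiv1/N$, $N\ge3$ and $1\le k\le N-2$. Put
$$
s=\frac{2(N-k-1)}{k+1},\qquad\rho_-=1+\frac2N,\qquad\rho_+=1+\frac2{N-1}.
$$
For $\rho\ge1$, let $x(\rho)$ be the positive root of
$$
x^2-s\rho x-(s+1)=0,\tag{3.1}
$$
and let $g(\rho)=x(\rho)^2$. We begin with the upper bound.

**Theorem 3.1.** *Every $k$-stable plan satisfies $\Phi(\tilde\pi)\le g(\rho_+)\,\Phi(\hat\pi)$.*

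*Proof.* For each $j$, glue $\hat\pi$ to $\tilde\pi$ along the $j$-th marginal. This gives a tuple $X^j$ with law $\hat\pi$ and $X^j_j=Y_j$.

Let $A$ and $B$ be the averages of $\|Y_i-Y_l\|^2$ and $\|X_i^1-X_l^1\|^2$ over $i\ne l$. Then $\Phi(\tilde\pi)=\frac{N-1}{2N}A$ and $\Phi(\hat\pi)=\frac{N-1}{2N}B$. Let $C$ be the average of $\langle Y_j-Y_l,\,X_i^j-X_j^j\rangle$ over distinct $i,j,l$.

Choose $j$ and a $k$-set $S\not\ni j$ uniformly at random, and replace $Y_i$ by $X_i^j$ for all $i\in S$. For each choice, the new tuple has its law in $\Pi_S(\tilde\pi)$. Two kinds of pairs are affected.

- For each of the $\binom{k+1}2$ pairs inside $S\cup\{j\}$, the squared distance changes by $B-A$ on average.
- For each of the $k(N-k-1)$ pairs with $i\in S$ and $l\notin S\cup\{j\}$, the new difference is $(X_i^j-X_j^j)+(Y_j-Y_l)$. So the squared distance changes by $B+2C$ on average.

By stability, the total change is nonnegative, that is,
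$$
A-B\le s\,(B+2C).\tag{3.2}
$$

To bound $C$, fix $j$. For $i\ne j$ put $p_i=Y_j-Y_i$ and $q_i=X_i^j-X_j^j$, with means $\bar p$ and $\bar q$. Then
$$
\frac{1}{(N-1)(N-2)}\sum_{i\ne l}\langle p_l,q_i\rangle=\langle\bar p,\bar q\rangle-\frac1{N-2}\cdot\frac1{N-1}\sum_i\langle p_i-\bar p,\,q_i-\bar q\rangle .
$$
Since $\bar p=\frac N{N-1}(Y_j-m)$, the average of $\|\bar p\|^2$ over $j$ is $\frac{N}{2(N-1)}A$. Consequently, the average of $\frac1{N-1}\sum_i\|p_i-\bar p\|^2$ is $\frac{N-2}{2(N-1)}A$. The same formulas hold for $q$ with $B$ in place of $A$. The Cauchy–Schwarz inequality yields
$$
2C\le\Big(\frac N{N-1}+\frac1{N-1}\Big)\sqrt{AB}=\rho_+\sqrt{AB}.
$$
With (3.2) we obtain $A-s\rho_+\sqrt{AB}-(s+1)B\le0$, so $\sqrt A\le x(\rho_+)\sqrt B$. ∎

Our main result is that this bound becomes a lower bound when $\rho_+$ is replaced by $\rho_-$.

**Theorem 3.2.** *For every $\eta>0$ there are measures on $\mathbb R^{N(N-1)}$, uniform on sets of equal size, and a strictly $k$-stable plan $\tilde\pi$ with*
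$$
\frac{\Psi(\tilde\nu)}{\Psi(\hat\nu)}=\frac{\Phi(\tilde\pi)}{\Phi(\hat\pi)}\ge g(\rho_-)-\eta .
$$
*Moreover, for every $S$, the plan $\tilde\pi$ minimizes $\Phi$ among all plans with the same joint marginals on $S$ and on its complement.*

The proof is in Appendix A.1. The last statement covers all rigid group moves of [8, 11].

**Corollary 3.3.** *We have $g(\rho_-)\le G_N(k)\le g(\rho_+)<g(\rho_-)+4$. Furthermore,*
$$
(s+1)^2\le G_N(k)\le\rho_+^2(s+1)^2,\qquad\text{where } s+1=\frac{2N}{k+1}-1,
$$
*and $G_N(1)=(N+1)^2-O(1)$.*

*Proof.* From (3.1) we see that $x(\rho)$ is increasing, $x(1)=s+1$, and $s\rho<x(\rho)\le1+s\rho$. This gives the displayed bounds. Since $s\le N-2$, it also gives $x(\rho)<N+1$ for $\rho\le\rho_+$.

Next, $x'=sx/(2x-s\rho)\le s$, and therefore
$$
g(\rho_+)-g(\rho_-)\le2(N-2)(N+1)\cdot\frac2{N(N-1)}<4 .
$$
For $k=1$ we have $s\rho_\pm=N-O(1/N)$ and $N-1\le x(\rho_\pm)\le N+1$. Hence $x=s\rho_\pm+(N-1)/x=N+1-O(1/N)$. ∎

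For example, $109.4<G_{10}(1)<112.9$ and $41.9<G_{10}(2)<43.2$.

If $\tilde\pi$ and $\hat\pi$ are assignments, then so are the test plans in the proof of Theorem 3.1. The plans in Theorem 3.2 are assignments too. Thus Corollary 3.3 also holds for the multi-index assignment problem with squared Euclidean costs.

### 3.2 Arbitrary Weights

For $k=1$, the worst ratio is governed by the sum of the cubes of the weights.

**Theorem 3.4.** *For all $N\ge2$ and all $\lambda$,*
$$
\frac{(1-\lambda_{\max})^5}{\sum_i\lambda_i^3}\le G(\lambda,1)\le\frac{4+2\lambda_{\max}}{\sum_i\lambda_i^3}.
$$
*In particular, $\frac1{32}\le G(\lambda,1)\sum_i\lambda_i^3\le6$.*

*Proof.* Let $\tilde\pi$ be $1$-stable. Put $u_i=Y_i-m$, $\sigma_i=\|u_i\|$, $D_{ij}=\|Y_i-Y_j\|^2$ and $W_{ij}=\mathcal W_2(\mu^i,\mu^j)$.

Fix $i\ne j$ and let $v=(1-\lambda_i)u_j+\lambda_iu_i$. Then
$$
Y_i-m_{-i}=\frac{u_i}{1-\lambda_i},\qquad Y_j-m_{-i}=\frac v{1-\lambda_i}.
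$$
Since $(m_{-i},Y_i)$ is optimal, the triangle inequality via $\mu^j$ gives $\sigma_i-\|v\|\le(1-\lambda_i)W_{ij}$. Hence
$$
(1-\lambda_i)(\sigma_i^2-\sigma_j^2+\lambda_iD_{ij})=\sigma_i^2-\|v\|^2\le2\sigma_i(\sigma_i-\|v\|)\le2(1-\lambda_i)\sigma_iW_{ij}.
$$
Divide by $1-\lambda_i$ and add the same inequality with $i$ and $j$ exchanged. With $\tau=\lambda_i+\lambda_j$, this gives $\tau D_{ij}\le2(\sigma_i+\sigma_j)W_{ij}$.

Lemma 2.2 implies $|\sigma_i-\sigma_j|\le W_{ij}$. For $\sigma=\min(\sigma_i,\sigma_j)$ we thus get
$$
D_{ij}-\sigma^2\le\frac{4\sigma W_{ij}+2W_{ij}^2}{\tau}-\sigma^2\le\Big(\frac4{\tau^2}+\frac2\tau\Big)W_{ij}^2 .
$$
It follows that
$$
\lambda_i^2(D_{ij}-\sigma_i^2)+\lambda_j^2(D_{ij}-\sigma_j^2)\le(4+2\lambda_{\max})W_{ij}^2 .
$$
Multiply by $\lambda_i\lambda_j$ and sum over $i<j$. By (2.2) we have $\sum_j\lambda_jD_{ij}=\Phi(\tilde\pi)+\sigma_i^2$, so the left-hand side becomes $\sum_i\lambda_i^3(\Phi(\tilde\pi)+\lambda_i\sigma_i^2)$. Now (2.1) gives the upper bound.

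For the lower bound, use Example 2.4 with $a_j=\lambda_j/(1-\lambda_{\max})^2$. The weights $w_j=\lambda_j/(1-\lambda_i)$ satisfy $w_j\le\lambda_j/(1-\lambda_{\max})$ and $1+w_j/2\le1/(1-\lambda_{\max})$. By Lemmas 2.5 and 2.3, $\tilde\pi$ is strictly $1$-stable. By (2.3), its ratio is at least $(1-\lambda_{\max})/\sum_j\lambda_ja_j^2$, as claimed.

Finally, if $\lambda_{\max}>1/2$, then $G(\lambda,1)\ge1$ and $\sum_i\lambda_i^3>1/8$. This gives the last statement. ∎

### 3.3 Initialization by the Reference and Greedy Algorithms

Both algorithms of [13] start with $\mu^1$. For $r=2,\dots,N$, they keep the plan for the first $r-1$ marginals and attach $\mu^r$ optimally. The reference algorithm uses the cost $|x_1-x_r|^2$. The greedy algorithm uses the squared distance from $x_r$ to the $\lambda$-weighted mean of $x_1,\dots,x_{r-1}$.

The reference algorithm has ratio at most $1/\lambda_1$ [13, Theorem 3.4]. The greedy algorithm obeys the same bound up to a constant.

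**Theorem 3.5.** *For all weights and every order of the measures, the greedy algorithm returns a plan with $\Phi(\tilde\pi)\le25\,\Phi(\hat\pi)/\lambda_1$.*

Together with the lower bound [13, Theorem 3.8], this shows that its worst ratio for equal weights is $\Theta(N)$. Reinsertion lowers this order only once $k$ grows faster than $\sqrt N$.

**Theorem 3.6.** *Let $\lambda\equiv1/N$ and $1\le k\le N-2$. There are measures on $\mathbb R^N$ for which both algorithms, run in the given order, return the same plan $\tilde\pi$, however ties are broken. This plan is strictly $k$-stable and satisfies*
$$
\frac{\Phi(\tilde\pi)}{\Phi(\hat\pi)}\ge\Big(\frac4N+\frac1{(s+1)^2}\Big)^{-1}.
$$

The proofs are in Appendices A.2 and A.3.

Conversely, Algorithm 1 never increases the cost. So a plan at which it stops after either initialization has ratio at most $\min\{25N,g(\rho_+)\}$. Since $N/(k+1)\le s+1\le2N/(k+1)$, the worst ratio is $\Theta(\min\{N,N^2/k^2\})$. It is at least $N/5$ if $k+1\le\sqrt N$.

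### 3.4 Dimensions One and Two

On the line there are no spurious local optima.

**Proposition 3.7.** *If $d=1$, every $1$-stable plan is optimal.*

*Proof.* Suppose that $y,y'\in\operatorname{supp}\tilde\pi$ are incomparable in the coordinatewise order, with $M_\lambda(y)\ge M_\lambda(y')$. Choose $i$ with $y_i<y_i'$. Then $m_{-i}$ is larger at $y$ than at $y'$. So $(m_{-i},Y_i)$ is not monotone, and hence not optimal, a contradiction. Thus the support is totally ordered. All pairwise couplings are then monotone, and $\tilde\pi$ attains the lower bound in (2.1). ∎

In the plane, the order $N^2/k^2$ already occurs, and for three marginals we obtain the exact value.

**Proposition 3.8.** *Let $\lambda\equiv1/N$ and $1\le k\le N-2$. Over measures on $\mathbb R^2$, the supremum of the ratio of strictly $k$-stable plans is at least $\big((N-k)/(k+1)\big)^2$.*

**Theorem 3.9.** *We have $G_3(1)=4+2\sqrt3$. This value is approached by strictly $1$-stable plans for measures on $\mathbb R^2$.*

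Both are proved in Appendix A.4.

## 4 Discussion

We have determined the worst case of reinsertion for equal weights up to an additive constant, and exactly for $N=3$. For $N\ge4$, we do not know where $G_N(k)$ lies between $g(\rho_-)$ and $g(\rho_+)$. The constants in Theorems 3.4 and 3.5, the sharp constant in a fixed dimension, and the number of steps of Algorithm 1 also remain open.

The examples behind Theorems 3.2 and 3.6 have exponentially many support points and say nothing about typical data. Theorem 3.6 concerns a given order of the measures. With a random reference, the expected ratio is at most $2$ before reinsertion, and hence after it. For small $k$, the initialization therefore provides a far better guarantee than local optimality does.

## A Proofs

### A.1 Equal Weights – Lower Bound

We prove Theorem 3.2. The Euclidean box would only give $g(1)$. To reach $g(\rho_-)$, we measure distances on it differently, and then realize the new distances approximately in Euclidean space.

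Write $\rho=\rho_-$ and fix $\varepsilon$ with $1/x(\rho)<\varepsilon<1$. By (3.1),
$$
s(\varepsilon^2+\rho\varepsilon)>1-\varepsilon^2.\tag{A.1}
$$
Take Example 2.4 with all $a_j=\varepsilon$, and put $L=1+\varepsilon$.

**Step 1: New distances.** Let $P$ be the set of pairs $\{j,j'\}$ of coordinates. Projection to a pair $p\in P$ maps the edges of the cube into the boundary of the square $[0,L]^2$. We identify this boundary with $\mathbb R/4L\mathbb Z$ by arc length. Together, the projections give an injective map $\varphi$ from the union of the edges to the torus $(\mathbb R/4L\mathbb Z)^P$.

Let $\delta_p$ be the arc distance in the circle $p$, and put $D=\sum_p\delta_p^2$. Let $y,z$ be marked points in different directions $i,l$, and put $\Delta_j=|y_j-z_j|$. Their projections never lie in the interiors of opposite sides of a square. Hence $\delta_{\{j,j'\}}(y,z)=\Delta_j+\Delta_{j'}$, and
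$$
D(y,z)=(N-2)\sum_j\Delta_j^2+\Big(\sum_j\Delta_j\Big)^2 .
$$

We claim that
$$
\frac{D(y,z)}{2N}\ \begin{cases}=1&\text{if the two edges share an even vertex,}\\=\varepsilon^2&\text{if they share an odd vertex,}\\\ge1+\varepsilon^2+\rho\varepsilon&\text{otherwise.}\end{cases}\tag{A.2}
$$
Let $b$ be the endpoint of the edge of $y$ with $b_i=z_i$, and let $b'$ be the endpoint of the edge of $z$ with $b_l'=y_l$. Then $\Delta_i$ is $1$ or $\varepsilon$ according as $b$ is even or odd, and likewise for $\Delta_l$ and $b'$. The vertices $b,b'$ agree in the coordinates $i$ and $l$. If they differ in $q$ coordinates, then $q$ further entries of $\Delta$ equal $L$, and the rest vanish.

- The case $q=0$ gives the first two lines of (A.2).
- If $q=1$, then $b$ and $b'$ have opposite parity, so the nonzero entries are $1,\varepsilon,L$. Thus $D=(N-2)(1+\varepsilon^2+L^2)+4L^2=2N(1+\varepsilon^2+\rho\varepsilon)$.
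- If $q\ge2$, then three of the entries dominate $1,\varepsilon,L$, so $D$ is at least as large.

**Step 2: Comparing tuples.** For a tuple $z$ with one marked point in each direction, put $F(z)=\frac1{2N}\sum_{i<l}D(z_i,z_l)$. It equals $\binom N2$ at even vertices and $\varepsilon^2\binom N2$ at odd vertices.

Let $y$ be the tuple at an even vertex, and let $z$ differ from it in $t$ entries, where $1\le t\le k$. The edge of a changed entry shares an even vertex with no unchanged entry. It shares an odd vertex with at most one of them, since the edges of $y$ have different odd endpoints. Any two changed entries contribute at least $\varepsilon^2$ to $F$. By (A.2),
$$
F(z)-F(y)\ge t(N-t-1)(\varepsilon^2+\rho\varepsilon)-\Big(t+\binom t2\Big)(1-\varepsilon^2).
$$
This is positive by (A.1), because $2(N-t-1)/(t+1)\ge s$.

Next, let $\emptyset\ne S\ne\{1,\dots,N\}$. Let $z$ take its entries in $S$ from the tuple at an even vertex $b$, and its other entries from the tuple at an even vertex $b'\ne b$. For $i\in S$ and $l\notin S$, the two edges share no even vertex. They share an odd vertex only if $b$ and $b'$ differ exactly in the coordinates $i$ and $l$, which happens for at most one pair. Hence
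$$
F(z)-\binom N2\ge\big(|S|(N-|S|)-1\big)(\varepsilon^2+\rho\varepsilon)-(1-\varepsilon^2).
$$
This is positive too, because $|S|(N-|S|)-1\ge N-2\ge s$.

**Step 3: Euclidean realization.** For an integer $M\ge2$, the torus $(\mathbb R/4LM\mathbb Z)^P$ covers $(\mathbb R/4L\mathbb Z)^P$. Embed it in $\mathbb R^{2|P|}=\mathbb R^{N(N-1)}$ as a product of round circles of circumference $4LM$. Let $\mu^i$ be uniform on all preimages of the points $\varphi(y)$, where $y$ runs over the marked points in direction $i$.

At each preimage of $\varphi(b)$, where $b$ is a vertex, lift the $N$ edges at $b$. This gives a tuple. By uniqueness of path lifting, the tuples over even vertices contain every support point exactly once, and so do those over odd vertices. Let $\tilde\pi$ and $\pi^\circ$ be the corresponding uniform plans.

Let $h_M(\delta)$ be the length of the chord of an arc of length $\delta\le2LM$. It is strictly increasing in $\delta$ and tends to $\delta$ as $M\to\infty$. Define $F_M$ like $F$, with $h_M(\delta_p)$ in place of $\delta_p$.

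For $z\in\prod_i\operatorname{supp}\mu^i$, let $\bar z$ be the underlying tuple on the cube. The covering map does not increase arc distances, so
$$
c(z)\ge\frac2NF_M(\bar z).\tag{A.3}
$$
Equality holds for the tuples of $\tilde\pi$ and $\pi^\circ$. Indeed, in each circle, the lifted path between two of their entries through the common vertex has length exactly $\delta_p\le2$.

There are finitely many tuples on the cube. So for large $M$, the strict inequalities of Step 2 hold for $F_M$ as well.

Let $y\in\operatorname{supp}\tilde\pi$, and let $z\ne y$ differ from it in at most $k$ entries. If $\bar z\ne\bar y$, then (A.3) and Step 2 give $c(z)>c(y)$. If $\bar z=\bar y$, then no arc distance between entries of $z$ is smaller than in $y$. Moreover, some changed entry is shifted by a nonzero multiple of $4L$ in some circle. Its arc distance there to an unchanged entry becomes at least $4L-2>2$, so again $c(z)>c(y)$. By Lemma 2.3, $\tilde\pi$ is strictly $k$-stable.

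All tuples of $\tilde\pi$ have the same cost. By (A.3) and the second part of Step 2, no combination of two of them along $S$ and its complement is cheaper. This proves the statement on group moves.

Finally, $\Phi(\hat\pi)>0$ since the supports are disjoint, and
$$
\frac{\Phi(\tilde\pi)}{\Phi(\hat\pi)}\ge\frac{\Phi(\tilde\pi)}{\Phi(\pi^\circ)}\longrightarrow\frac1{\varepsilon^2}\qquad(M\to\infty).
$$
Choose $\varepsilon$ close to $1/x(\rho)$ and then $M$ large. The equality of the two ratios in the theorem follows from Lemma 2.2 and (2.1). ∎

### A.2 Greedy Algorithm – Upper Bound

We prove Theorem 3.5. Put $O=\Phi(\hat\pi)$ and $\alpha_i=\mathcal W_2(\hat\nu,\mu^i)$, so that $O=\sum_i\lambda_i\alpha_i^2$. Let $\Lambda_r=\sum_{i\le r}\lambda_i$, and let $m_r$ be the weighted mean of $Y_1,\dots,Y_r$. Define
$$
V_r=\sum_{i\le r}\frac{\lambda_i}{\Lambda_r}\|Y_i-m_r\|^2,\qquad b_r=\|Y_r-m_{r-1}\|,\qquad\eta_r=\frac{\lambda_r\Lambda_{r-1}}{\Lambda_r^2}.
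$$
Then $V_1=0$ and $V_N=\Phi(\tilde\pi)$. By (2.2),
$$
V_r=\frac{\Lambda_{r-1}}{\Lambda_r}V_{r-1}+\eta_rb_r^2 .
$$

By construction, $b_r$ is the Wasserstein distance from the law of $m_{r-1}$ to $\mu^r$. So $b_r\le\|m_{r-1}-Y_i\|+\alpha_i+\alpha_r$ for each $i<r$. Averaging with the weights $\lambda_i/\Lambda_{r-1}$ and using the Cauchy–Schwarz inequality gives
$$
b_r\le\sqrt{V_{r-1}}+\beta_r,\qquad\beta_r=\sqrt{O/\Lambda_{r-1}}+\alpha_r .
$$
Since $\Lambda_{r-1}/\Lambda_r+\eta_r\le1$, it follows that $V_r\le(\sqrt{V_{r-1}}+\eta_r\beta_r)^2+\eta_r\beta_r^2$. By induction,
$$
\sqrt{V_N}\le\sum_{r\ge2}\eta_r\beta_r+\Big(\sum_{r\ge2}\eta_r\beta_r^2\Big)^{1/2}.
$$

Comparison with integrals gives $\sum_{r\ge2}\lambda_r\Lambda_r^{-3/2}\le2\lambda_1^{-1/2}$ and $\sum_{r\ge2}\lambda_r\Lambda_r^{-2}\le\lambda_1^{-1}$. Therefore
$$
\sum_{r\ge2}\eta_r\beta_r\le\sqrt O\sum_{r\ge2}\frac{\lambda_r}{\Lambda_r^{3/2}}+\sum_{r\ge2}\frac{\lambda_r\alpha_r}{\Lambda_r}\le3\sqrt{O/\lambda_1},
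$$
where we applied the Cauchy–Schwarz inequality to the last sum. By Minkowski's inequality,
$$
\Big(\sum_{r\ge2}\eta_r\beta_r^2\Big)^{1/2}\le\Big(O\sum_{r\ge2}\frac{\lambda_r}{\Lambda_r^2}\Big)^{1/2}+\Big(\sum_{r\ge2}\frac{\lambda_r\alpha_r^2}{\lambda_1}\Big)^{1/2}\le2\sqrt{O/\lambda_1}.
$$
Hence $V_N\le25\,O/\lambda_1$. ∎

### A.3 Initialized Reinsertion – Lower Bound

We prove Theorem 3.6. Let $1/(s+1)<\varepsilon<1$, and use Example 2.4 with $a_j=\max\{3/(2j),\varepsilon\}$.

Suppose that one of the two algorithms has reproduced $\tilde\pi$ on the first $r-1$ marginals. At the origin, its next cost is the squared distance to $e_1$ or to $\frac1{r-1}\sum_{j<r}e_j$. In both cases the coefficient $w_j$ of $e_j$ is at most $1/j$, so $w_j+w_j^2/2\le a_j$. By Lemma 2.5, $e_r$ is the unique nearest point of $\operatorname{supp}\mu^r$.

By symmetry, the same holds at every even vertex. These nearest points exhaust $\operatorname{supp}\mu^r$, so they form the unique optimal extension. By induction, both algorithms return $\tilde\pi$.

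To prove stability, change $t$ entries of $(e_1,\dots,e_N)$, where $1\le t\le k$. In coordinate $j$, the $j$-th entry now has a value $v_j\in\{1,a_j\}$. Some number $n_j\le k$ of the other entries have the value $L_j$, and the rest vanish. The contribution of this coordinate to $N^2c$ was $N-1$ and has become
$$
(N-1)v_j^2+n_jL_j\big((N-n_j)L_j-2v_j\big).
$$

Put $\theta=(N-k)(1+\varepsilon)-2>0$. If $v_j=1$, the last factor is at least $\theta$. Otherwise entry $j$ has changed, so $n_j\le k-1$ and $v_j=L_j-1$. Then this factor is at least $(N-k-1)L_j+2>\theta$.

Every changed entry is counted in some $n_j$, so $\sum_jn_j\ge t$. Also, $v_j=1$ for unchanged entries, and $v_j\ge\varepsilon$ always. So $N^2c$ increases by at least
$$
t(1+\varepsilon)\theta-t(N-1)(1-\varepsilon^2)=t(1+\varepsilon)(k+1)\big((s+1)\varepsilon-1\big)>0 .
$$
By Lemma 2.3, $\tilde\pi$ is strictly $k$-stable.

By (2.3), its ratio is at least $N/\sum_ja_j^2$. Since $\sum_jj^{-2}<5/3$, we have $\sum_ja_j^2<15/4+N\varepsilon^2$. It remains to take $\varepsilon$ close enough to $1/(s+1)$. ∎

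### A.4 Planar Examples

*Proof of Proposition 3.8.* Let $\varepsilon>(k+1)/(N-k)$ and $L=1+\varepsilon$. On the line, assign the set $L\mathbb Z$ to $\lceil N/2\rceil$ of the marginals and the set $1+L\mathbb Z$ to the others. The tuple $y=(0,\dots,0,1,\dots,1)$ satisfies $|y_i-M_\lambda(y)|\le\frac{N+1}{2N}$.

Shift its entries by $n_iL$, with integers $n_i$ of which at least one and at most $k$ are nonzero. Then $N^2c$ changes by
$$
N\sum_i\Big(n_i^2L^2+2n_iL\big(y_i-M_\lambda(y)\big)\Big)-L^2\Big(\sum_in_i\Big)^2\ge L\big((N-k)L-N-1\big)\sum_in_i^2>0 .
$$

Now wrap the line around a circle of circumference $ML$ in $\mathbb R^2$ and take the uniform measures. Let $\tilde\pi$ be uniform on the $M$ rotations of $y$.

Consider a competitor that keeps an entry of $y$ and is not more expensive. Its cost is at most $1/4$, so all its entries lie within arc distance $N$ of the kept entry. This leaves a finite set of shifts, independent of $M$, and their costs converge to the costs on the line. Thus $\tilde\pi$ is strictly $k$-stable for large $M$, by Lemma 2.3.

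The rotations of $(L,\dots,L,1,\dots,1)$ form a plan whose cost is asymptotically $\varepsilon^2\Phi(\tilde\pi)$. Let $\varepsilon$ decrease to $(k+1)/(N-k)$. ∎

*Proof of Theorem 3.9.* For $N=3$ and $k=1$ we have $s=1$ and $\rho_+=2$. So Theorem 3.1 gives $G_3(1)\le(1+\sqrt3)^2=4+2\sqrt3$.

For the lower bound, let $(\sqrt3-1)/2<\varepsilon<1$ and $L=1+\varepsilon$. Tile the plane by regular hexagons of side $L$, and call the two classes of vertices of this bipartite graph even and odd. Color the hexagons properly with the colors $1,2,3$, and give each edge the color of neither hexagon that it borders. The centers of the hexagons of color $i$ form a triangular lattice with spacing $3L$. The edges of color $i$ are the middle thirds of the edges of this lattice.

On each edge, mark the point at distance $1$ from the even endpoint. The three marked points around a vertex have different colors. They form a triple of cost $1$ at an even vertex and of cost $\varepsilon^2$ at an odd vertex.

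Fix an even vertex and a color $i$, and let $o$ be the center of the hexagon of color $i$ at this vertex. For a unit vector $u$, the point of color $i$ in the triple is $o+(L+1)u$. The mean of the other two points is $z=o+(L-\frac12)u$, at distance $3/2$ from it. All other points of color $i$ are farther from $z$:

- The two points at angles $\pm60^\circ$ from $u$, as seen from $o$, have distance $L+\varepsilon=2(L-\frac12)$ from $o$. Their distance from $z$ is $\sqrt3(L-\frac12)>3/2$.
- The three points at angles $\pm120^\circ$ and $180^\circ$ have distance at least $L+\varepsilon>\sqrt3$ from $o$, and hence from $z$.
- The remaining points lie on lattice edges not incident to $o$. They have distance at least $\frac{3\sqrt3}2L$ from $o$, and hence more than $2$ from $z$.

Keep only the triples at the even vertices in a disc of radius $R$. Let $\tilde\pi$ be uniform on these $\Theta(R^2)$ triples, and let $\mu^1,\mu^2,\mu^3$ be its marginals. By Lemma 2.3, $\tilde\pi$ is strictly $1$-stable, and $\Phi(\tilde\pi)=1$.

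For $i=2,3$, the edges of colors $1$ and $i$ form disjoint hexagons. If all three even vertices of such a hexagon lie in the disc, match its points of colors $1$ and $i$ at the odd vertices. Otherwise, match its retained points at the even vertices.

Gluing the two matchings along $\mu^1$ gives a plan whose triples have bounded cost, and all but $O(R)$ of them surround an odd vertex. Hence $\Phi(\hat\pi)\le\varepsilon^2+O(1/R)$. Let $R\to\infty$, and then let $\varepsilon$ decrease to $(\sqrt3-1)/2=1/(1+\sqrt3)$. ∎
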